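# On the Number of Negative Squares in D-SOS and DC-SOS Decompositions for Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many squares must be subtracted when a form of degree $2d$ in $n$ variables is written, without raising its degree, as a difference of sums of squares (D-SOS) or of convex sums of squares (DC-SOS). One square is enough when $d$ is even, whereas $n$ may be needed when $d$ is odd. We ask whether nonnegativity or convexity of the form lowers this number, and show that asymptotically neither does. First, for every odd $d\ge3$, we prove that there are convex forms all of whose Gram matrices have at least $n-O(n^{1/2+1/d})$ negative eigenvalues. Second, for DC-SOS decompositions of well-conditioned convex forms, we show that the worst-case number of negative squares is $n-\Theta(n^{1/d})$. The upper bound rests on a Dvoretzky-type theorem for sums of squares with the optimal exponent.

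## 1. Introduction

This paper concerns the subtracted part of a decomposition
$$p=\sum_i f_i^2-\sum_{j=1}^{b}g_j^2 .\tag{1.1}$$
Throughout, $H_{n,m}$ is the space of real forms of degree $m$ in $n$ variables, $\mathcal{SOS}_{n,2d}\subset H_{n,2d}$ is the closed cone of sums of squares (SOS), and $S$ is the Euclidean unit sphere. The letters $c,C,C_0,C_1,\dots$ denote positive constants depending only on $d$. Those without a subscript may change from line to line.

Y.S. Niu, H.A. Le Thi and D.T. Pham [17] call (1.1) a D-SOS decomposition, and a DC-SOS decomposition when both sums are convex. Building on A.A. Ahmadi and G. Hall [1], they show that both kinds exist with components of the least possible degree, and they compare several constructions by their degree and their number of squares. In their reformulation of polynomial optimization, each $g_j$ contributes one concave term to the objective. It therefore makes sense to count the $g_j$ separately. Since no $g_j$ is needed for an SOS form, one may hope that few are needed for a nonnegative one. This suggests the question: *"how many negative squares does a nonnegative, or even convex, form require?"*

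The classical results decide when the answer is zero. D. Hilbert [11] showed that nonnegative forms need not be SOS. G. Blekherman proved that most of them are not, for fixed degree at least four and large $n$ [4], and that some convex forms are not [5]. J. Saunderson [20] gave an explicit convex example. In our terms, these results give the lower bound $b\ge1$, and we know of no earlier nonnegative form shown to require $b\ge2$.

Related counts have been studied. C. Scheiderer [21] bounds the number of squares in an SOS form. J. Halfpap and J. Lebl [10] bound the numbers of negative squares of positive Hermitian polynomials. There the Gram matrix is unique, while here one must optimize over an affine space of Gram matrices. V.L. Dol'nikov and R.N. Karasev [8] proved that an even degree form is a multiple of a power of the Euclidean norm on some subspace, whose dimension tends to infinity with $n$ at an unspecified rate.

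Our contributions, for fixed odd $d\ge3$, are as follows.

(i) We exhibit explicit nonnegative sextics that require more than $(n-3)/8$ negative squares (Proposition 3.1).

(ii) We prove that a random convex form requires $n-O(n^{1/2+1/d})$ negative squares (Theorem 3.5). Since $n$ always suffice, the worst case is $(1-o(1))n$. This is the main result.

(iii) We prove that every form with values in $[1/2,2]$ on $S$ is SOS on a subspace of dimension $\lfloor cn^{1/d}\rfloor$, and that this order is optimal (Theorems 4.1 and 4.3). For convex forms of this kind, the worst case in DC-SOS decompositions is consequently $n-\Theta(n^{1/d})$.

## 2. Negative squares in decompositions based on SOS

In this section we define the two counts and establish their elementary properties.

### 2.1. The D-SOS and DC-SOS indices

**Definition 2.1 (Indices).** Let $p\in H_{n,2d}$. Its *D-SOS index* $\nu(p)$ is the least $b$ for which there are $g_1,\dots,g_b\in H_{n,d}$ such that $p+\sum g_j^2$ is SOS. Its *DC-SOS index* $\kappa(p)$ is the least $b$ for which, in addition, $\sum g_j^2$ and $p+\sum g_j^2$ are convex.

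Note that $\nu(p)\le\kappa(p)$, and that $\nu(p)$ is the least number of negative eigenvalues of a Gram matrix of $p$. Allowing nonhomogeneous $f_i,g_j$ of degree at most $d$ changes neither index, because taking the part of degree $2d$ preserves (1.1) and convexity. Thus the indices refer exactly to the minimal degree decompositions of [17].

**Norms of forms.** We identify $f\in H_{n,m}$ with the symmetric tensor satisfying $f(x)=\langle f,x^{\otimes m}\rangle$. Let $\|f\|$ be its Euclidean norm and $\|f\|_\infty=\max_S|f|$. Banach's theorem [2] states that
$$|\langle f,v_1\otimes\dots\otimes v_m\rangle|\le\|f\|_\infty\,|v_1|\cdots|v_m|.$$
For $f\in H_{n,2d}$, let $\|f\|_G$ be the least operator norm of a real matrix $Q$ with $f(x)=\langle x^{\otimes d},Qx^{\otimes d}\rangle$. We use three facts.

- **(F1)** $|f(x)-f(y)|\le 2d\|f\|_\infty|x-y|$ for $x,y\in S$.
- **(F2)** $|x|^{2d}+f$ is convex if $\|f\|_\infty\le1/(2d)$ (cf. [5]).
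- **(F3)** $t|x|^{2d}+f$ is SOS if $\|f\|_G\le t$, and lies in the interior of $\mathcal{SOS}_{n,2d}$ if $\|f\|_G<t$. Moreover, $\|f\|_G\le\|f\|$ and $\||x|^2f\|_G\le\|f\|_G$.

The first two follow from Banach's theorem, since $\nabla^2|x|^{2d}\succeq 2dI$ on $S$. For the third, use the matrices $tI+(Q+Q^{\mathsf T})/2$ and $Q\otimes I$.

**The random form.** Let $q$ be a standard Gaussian vector in $(H_{n,2d},\|\cdot\|)$, so that $\mathbb E\,q(x)q(y)=\langle x,y\rangle^{2d}$. By (F1) and a union bound over a $1/(4d)$-net of $S$, the event
$$\mathcal G=\{\|q\|_\infty\le C_0\sqrt n\}$$
has probability at least $1-e^{-n}$. Put
$$p_n=|x|^{2d}+\varepsilon q,\qquad \varepsilon=\frac1{2dC_0\sqrt n}.\tag{2.1}$$
We call a form *well-conditioned* if its values on $S$ lie in $[1/2,2]$. On $\mathcal G$, the form $p_n$ is convex and well-conditioned, with $|p_n-1|\le 1/(2d)$ on $S$.

### 2.2. Elementary bounds

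We use the Borsuk–Ulam theorem in the form: an odd continuous map $S^{n-1}\to\mathbb R^b$ with $b<n$ has a zero.

**Lemma 2.2.** Let $d$ be odd, $p\in H_{n,2d}$ and $1\le k\le n$.

(i) If $p|_E$ lies in the interior of the SOS cone for some $k$-dimensional subspace $E$, then $\nu(p)\le n-k$. If $p$ is also convex, then $\kappa(p)\le n-k$.

(ii) If $\kappa(p)\le n-k$, then $p$ is SOS on some $k$-dimensional subspace.

*Proof.* (i) Use orthonormal coordinates $(x,y)$ with $E=\{x=0\}$. The form $|x|^{2d}=\sum_j(x_j|x|^{d-1})^2$ is convex and is a sum of $n-k$ squares. It suffices to show that $p+\lambda|x|^{2d}$ is SOS for some $\lambda>0$.

Suppose not. Separate these forms from the SOS cone by functionals of norm one and let $\lambda\to\infty$. This gives $L\ne0$, nonnegative on squares, with $L(|x|^{2d})=0$ and $L(p)\le0$.

Call a monomial $m$ of degree $d$ *null* if $L(m^2)=0$. By the Cauchy–Schwarz inequality, $L$ then vanishes on $mH_{n,d}$. All monomials in $x$ alone are null. If $m=x_iy_lm_0$, then $m^2=(x_i^2m_0)(y_l^2m_0)$, and the first factor has higher degree in $x$ than $m$. By downward induction on this degree, every monomial involving $x$ is null.

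Hence $L(f)$ depends only on $f|_E$. Being nonzero and nonnegative on squares, $L$ is positive in the interior of the SOS cone of $E$. So $L(p)>0$, a contradiction.

(ii) Let $b=\kappa(p)$. The zero set of the convex form $\sum_{j\le b}g_j^2$ is a subspace, on which $p$ is SOS. By the Borsuk–Ulam theorem it meets every $(b+1)$-dimensional subspace nontrivially. Its dimension is therefore at least $n-b$. ∎

**Proposition 2.3.** Let $p\in H_{n,2d}$.

(i) If $d$ is even, then $\kappa(p)\le1$.

(ii) If $d$ is odd, then $\kappa(p)\le n$, and $\nu(-|x|^{2d})=n$.

(iii) If $p$ is nonnegative and $n\ge3$, then $\nu(p)\le n-2$.

*Proof.* By (F2) and (F3), $p+\lambda|x|^{2d}$ is convex and SOS for large $\lambda$. The form $|x|^{2d}$ is one square for even $d$, and a sum of $n$ squares for odd $d$. If $\sum g_j^2\ge|x|^{2d}$, then $(g_1,\dots,g_b)$ has no zero on $S$, which forces $b\ge n$ for odd $d$. This proves (i) and (ii).

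For (iii), write $p\neq0$ as $h^2p_0$ with $p_0$ squarefree and nonnegative. Then $\nu(p)\le\nu(p_0)$. On a generic plane, $p_0$ is squarefree and nonnegative, hence positive definite, hence interior to the cone of binary SOS forms. Apply Lemma 2.2 or (i), according to the parity of $\frac12\deg p_0$. ∎

Note that the parity effect comes from insisting on minimal degree. For odd $d$, the single square $\lambda(1+|x|^2)^{d+1}$ gives a DC-SOS decomposition of degree $2d+2$. In the rest of the paper, $d\ge3$ is odd.

## 3. Negative squares in D-SOS decompositions

If (1.1) holds, then $p$ agrees with an SOS form on
$$V(g)=\{x\in S: g_1(x)=\dots=g_b(x)=0\}.$$
We must rule this out for all choices of $g$ at once. We begin with an explicit family, then prepare and prove the asymptotically sharp bound.

### 3.1. An explicit family of sextics

Robinson's form (see [19]) is the nonnegative sextic
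$$R=t_1^6+t_2^6+t_3^6-\sum_{i\ne j}t_i^4t_j^2+3t_1^2t_2^2t_3^2 .$$
It vanishes at the eight points $(\alpha,\beta,1)$ with $(0,0)\ne(\alpha,\beta)\in\{0,\pm1\}^2$, and $R(0,0,1)=1$.

**Proposition 3.1.** Let $x,z\in\mathbb R^{3b+1}$ and $y\in\mathbb R^{2b+1}$. The nonnegative sextic $p=R(|x|,|y|,|z|)$ in $8b+3$ variables has $\nu(p)\ge b+1$.

*Proof.* Suppose that (1.1) holds. Split each cubic $g_j$ into four parts: $g_j^1,g_j^2,g_j^3$, which are odd only in $x$, only in $y$ and only in $z$ respectively, and $g_j^4$, which is odd in all three. For unit vectors $u,v,w$, consider the $8b$ equations
$$g_j^a(u,v,w)=0\quad(1\le a\le4),\qquad g^1_j(u,0,w)=g^3_j(u,0,w)=0,\qquad g^2_j(0,v,w)=g^3_j(0,v,w)=0 .$$
They define a section of a sum of line bundles over $\mathbb{RP}^{3b}\times\mathbb{RP}^{2b}\times\mathbb{RP}^{3b}$. In terms of the standard generators $\omega_i$ of mod 2 cohomology, its top Stiefel–Whitney class is
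$$\omega_1^{2b}\omega_2^{2b}\omega_3^{3b}(\omega_1+\omega_2+\omega_3)^b=\omega_1^{3b}\omega_2^{2b}\omega_3^{3b}\ne0 .$$
So the equations have a solution.

At the eight points $(\alpha u,\beta v,w)$, both $p$ and all $g_j$ vanish, and hence so do all $f_i$. We conclude by Hilbert's argument. With $c_{\pm1}=1$ and $c_0=-2$, every polynomial $\varphi$ of degree at most 3 satisfies $\sum c_\alpha c_\beta\,\varphi(\alpha,\beta)=0$. Thus $f_i(0,0,w)=0$ for all $i$, which contradicts $p(0,0,w)=1$. ∎

Note that this proof uses the $g_j$ only as an odd continuous map. No argument that shows, from oddness and continuity alone, that $p$ is not SOS on $V(g)$ can reach $b=n/2$. Indeed, let $p\ge0$ on $\mathbb R^m\times\mathbb R^m$ and $\lambda>\|p\|_\infty$. On the zero set in $S$ of the odd map
$$(x,y)\mapsto y-\sqrt{p/(\lambda-p)}\;x ,$$
the form $p$ equals the SOS form $\lambda|y|^2(|x|^2+|y|^2)^{d-1}$. To go further, we combine topology with a bound on the algebraic complexity of $g$.

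### 3.2. Spread points in the zero set of an odd map

The next proof turns an entropy bound into a continuous map of low dimension, in the spirit of [7].

**Lemma 3.2.** Let $g:S\to\mathbb R^{n-k}$ be odd and continuous, with $k\ge1$ and zero set $V$. For any $y_1,\dots,y_m\in S$, there is $x\in V$ with
$$\frac1m\sum_{i=1}^m\langle x,y_i\rangle^{4d}\le Ck^{-2d}.$$

*Proof.* Consider the seminorm $N(x)=(\frac1m\sum_i\langle x,y_i\rangle^{4d})^{1/(4d)}$. Let $t=\min_VN\le1$. We may assume $t>0$, and must show that $k\le C/t^2$.

Put $\psi(a)=a|a|^{2d-1}$. For $x\in V$, define the unit vector
$$u(x)=m^{-1/2}\big(\psi(\langle x,y_i\rangle/N(x))\big)_{i\le m}.$$
We have $|\psi(a)-\psi(a')|\le2d|a-a'|(|a|+|a'|)^{2d-1}$. Hölder's inequality then gives
$$|u(x)-u(x')|\le d\,2^{2d}\,N\Big(\frac{x}{N(x)}-\frac{x'}{N(x')}\Big)\le d\,2^{2d+1}\,\frac{N(x-x')}{t}.$$
Set $\rho=t/(d\,2^{2d+2})$. Then $N(x-x')\le2\rho$ implies $\langle u(x),u(x')\rangle\ge1/2$.

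For a standard Gaussian vector $\gamma$, we have $\mathbb EN(\gamma)\le C$. The dual Sudakov inequality [14, Section 3.3] states that a subset of the Euclidean unit ball which is $\rho$-separated for $N$ has at most $2\exp(C(\mathbb EN(\gamma))^2/\rho^2)$ points. Take a maximal such subset of $V$ and add its negative. This gives $F=-F\subset V$ with $\log|F|\le C/t^2$, such that each $x\in V$ has $N(x-v)<\rho$ for some $v\in F$.

By the Johnson–Lindenstrauss lemma [12], there is a linear map $J:\mathbb R^m\to\mathbb R^\ell$, with $\ell\le C/t^2$, that changes all inner products of the vectors $u(v)$, $v\in F$, by at most $1/4$. Define
$$\Phi(x)=\sum_{v\in F}\max\{\rho-N(x-v),0\}\,Ju(v).$$
This map is odd and continuous on $S$. For $x\in V$, some weight is positive, and the vectors $Ju(v)$ with positive weights have pairwise inner products at least $1/4$. So $\Phi(x)\ne0$.

Hence $(g,\Phi)$ has no zero on $S$. The Borsuk–Ulam theorem yields $k\le\ell\le C/t^2$. ∎

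We call unit vectors $x_1,\dots,x_M$ *spread* if the matrix $(\langle x_i,x_j\rangle^{2d})$ has at least $M/2$ eigenvalues not smaller than $1/4$.

**Corollary 3.3.** (i) In the setting of Lemma 3.2, suppose that $k^{2d}\ge C_1M$. Then there are $x_1,\dots,x_M\in V$ such that any unit vectors $\bar x_i$ with $\min_\pm|\bar x_i\pm x_i|\le1/(20d)$ are spread.

(ii) If $\bar x_1,\dots,\bar x_M$ are spread and $a\in\mathbb R^M$, then
$$\mathbb P\Big(\sum_i(q(\bar x_i)-a_i)^2\le M/50^2\Big)\le e^{-M}.$$

*Proof.* (i) Choose the $x_i$ one at a time by Lemma 3.2. For large $C_1$,
$$\sum_{i\ne j}\langle x_i,x_j\rangle^{4d}\le CM^2k^{-2d}\le M/100 .$$
The singular values of the matrix with columns $x_i^{\otimes2d}$ therefore satisfy $\sum(\sigma_i-1)^2\le\sum(\sigma_i^2-1)^2\le M/100$.

Passing to $\bar x_i$ moves each column by at most $1/10$. The vector of singular values is 1-Lipschitz for the Frobenius norm, so the new singular values satisfy $\sum(\bar\sigma_i-1)^2\le M/25$. At most $4M/25$ of them are below $1/2$.

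(ii) Project the Gaussian vector $(q(\bar x_i))_i$ onto $m=\lceil M/2\rceil$ leading eigenvectors of its covariance. The projection has density at most 1. A ball of radius $\sqrt M/50$ in $\mathbb R^m$ has volume at most $(\sqrt{4\pi e}/50)^m\le e^{-2m}$. ∎

### 3.3. Counting sign patterns at minimizers

The discriminant on $H_{n,2d}$ is a nonzero homogeneous polynomial of degree $\Delta=n(2d-1)^{n-1}$. It vanishes on every form that has a nonzero critical point [9, Chapter 13]. Fix $\phi\in H_{n,2d}$ with $1\le\phi\le2$ on $S$ and $\operatorname{Disc}(\phi)\ne0$.

For $A\in H_{n,2d}$, put $\mathfrak m(A)=\min_SA/\phi$. Call $A$ *simple* if this minimum is attained at a single pair $\pm x(A)$. The following lemma combines Warren's way of counting sign patterns [22] with a characteristic polynomial in the sense of Canny [6].

**Lemma 3.4.** Let $A_l(\theta),R_l(\theta)\in H_{n,2d}$, $1\le l\le L$, have coefficients that are polynomials of degree at most 2 in $\theta\in\mathbb R^D$. As $\theta$ ranges over the points where all $A_l(\theta)$ are simple, the set
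$$I(\theta)=\{l: R_l(\theta)\text{ is positive at }x(A_l(\theta))\}$$
takes at most $\exp(CD(n+\log L))$ values.

*Proof.* The polynomial $\chi_A(u)=\operatorname{Disc}(A-u\phi)$ has degree $\Delta$, with a nonzero leading coefficient independent of $A$. It vanishes at $u=\mathfrak m(A)$, since a real zero of the nonnegative form $A-\mathfrak m(A)\phi$ is a critical point. Define
$$\delta_l(\theta,\mu,t)=\mathfrak m(A_l+\mu R_l)-\mathfrak m(A_l)-t,\qquad Q_l(\theta,\mu,t)=\operatorname{Res}_u\big(\chi_{A_l}(u),\chi_{A_l+\mu R_l}(u+t)\big).$$
The function $\delta_l$ is continuous, and $Q_l$ vanishes wherever $\delta_l$ does. The Sylvester determinant shows that $\deg Q_l\le6\Delta^2$. For fixed $(\theta,\mu)$, the polynomial $Q_l$ has only finitely many zeros $t$.

Suppose that all $A_l(\theta)$ are simple.

▷ If $l\notin I(\theta)$, then $\mathfrak m(A_l+\mu R_l)\le\mathfrak m(A_l)$ for all $\mu>0$.

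▷ If $l\in I(\theta)$, then $\mathfrak m(A_l+\mu R_l)>\mathfrak m(A_l)$ for small $\mu>0$. Indeed, $R_l>0$ near $\pm x(A_l)$, and elsewhere $A_l/\phi$ is bounded away from its minimum.

We can thus choose $\mu>0$, and then $t>0$, so that $Q=\prod_lQ_l$ is nonzero at $(\theta,\mu,t)$ and $I(\theta)=\{l:\delta_l>0\}$. The latter set is constant on each connected component of $\{Q\ne0\}$.

The set $\{Q\neq0\}$ is homeomorphic to the hypersurface $\{yQ=1\}\subset\mathbb R^{D+3}$, of degree at most $K=6L\Delta^2+1$. By Milnor's bound [16], it has at most $K(2K-1)^{D+2}$ components. Since $\log\Delta\le Cn$, the lemma follows. ∎

### 3.4. Convex forms with almost maximal D-SOS index

**Theorem 3.5.** Let $d\ge3$ be odd. With probability tending to 1 as $n\to\infty$, the form $p_n$ is convex and well-conditioned, and has the following property. Whenever $b\le n-Cn^{1/2+1/d}$ and $g_1,\dots,g_b\in H_{n,d}$, no form in $\mathcal{SOS}_{n,2d}$ agrees with $p_n$ on $V(g)$. In particular,
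$$\nu(p_n)\ge n-Cn^{1/2+1/d}.$$

The idea is that an SOS representation on $V(g)$ can be compressed to $O(n^{d+2})$ bits, however large its coefficients are. These bits would predict the values of $q$ at about $(n-b)^{2d}$ spread points. The compression uses Gaussian rank reduction, as in [3, Chapter V].

*Proof.* We take $n$ large and proceed in four steps.

**Step 1: Records.** Put $\eta=1/(120d)$ and $r=\lceil5\cdot10^4/\varepsilon^2\rceil\le Cn$. Fix an $\eta$-net $\Lambda\subset S$ with $|\Lambda|\le(3/\eta)^n$, and the grid $\mathcal T=n^{-3}\mathbb Z\cap[-2,2]$. Let $[a]$ be the least element of $\mathcal T$ not smaller than $a$, with $[a]=2$ for $a>2$.

For a fixed $b<n$, consider the parameters
$$\theta=(g_1,\dots,g_b,h_1,\dots,h_r,w)\in H_{n,d}^{\,b+r}\times H_{n,2}.$$
This space has dimension at most $Cn^{d+1}$. For $z\in\Lambda$, set
$$A_z=\sum_jg_j^2+\big(w(x)+|x|^2-\langle x,z\rangle^2\big)|x|^{2d-2}.$$
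If all $A_z$ are simple, write $x_z=x(A_z)$. The *record* of $\theta$ is the pair $(Y,v)$, where $Y$ lists the matrices $x_zx_z^{\mathsf T}$ rounded entrywise by $[\cdot]$, and
$$v_z=\Big[\sum_lh_l(x_z)^2\Big].$$
Note that $Y$ does not depend on $h$.

The record is determined by which of the forms
$$(x_ix_j-\tau|x|^2)|x|^{2d-2}\quad\text{and}\quad\sum_lh_l^2-\tau|x|^{2d}\qquad(\tau\in\mathcal T)$$
are positive at each $x_z$. This makes at most $e^{Cn}$ tests. By Lemma 3.4, there are at most $\exp(C_2n^{d+2})$ records, with $C_2$ independent of $b$.

Now put
$$M=\lceil2C_2n^{d+2}\rceil,\qquad k=\lceil(C_1M)^{1/(2d)}\rceil\le Cn^{1/2+1/d},\qquad b=n-k .$$
It suffices to treat this $b$, since zero forms may be appended to $g$.

**Step 2: A union bound.** For each $Y$ that occurs, fix unit vectors $\bar x_z$, $z\in\Lambda$, whose matrices $\bar x_z\bar x_z^{\mathsf T}$ round to $Y$. For any $\theta$ giving this $Y$, we have
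$$\min_\pm|\bar x_z\pm x_z|\le\|\bar x_z\bar x_z^{\mathsf T}-x_zx_z^{\mathsf T}\|_F\le n^{-2}.\tag{3.1}$$
Call $Y$ *rich* if there are $z_1,\dots,z_M\in\Lambda$ such that $\bar x_{z_1},\dots,\bar x_{z_M}$ are spread. Fix one such tuple for each rich $Y$. None of these choices depends on $q$.

For a record $(Y,v)$ with $Y$ rich, Corollary 3.3(ii) shows that the event
$$\sum_{i=1}^M\big(p_n(\bar x_{z_i})-v_{z_i}\big)^2\le(\varepsilon/50)^2M\tag{3.2}$$
has probability at most $e^{-M}$. With probability at least $1-e^{-n}-e^{-M/2}$, therefore, $\mathcal G$ holds and none of the events (3.2) does.

Assume this. Suppose, for a contradiction, that $s=\sum_af_a^2\in\mathcal{SOS}_{n,2d}$ agrees with $p_n$ on $V=V(g)$. The set $V$ is nonempty, since $d$ is odd and $b<n$.

**Step 3: Choice of $g$ and $w$.** By compactness, after multiplying $g$ by a large scalar we have
$$x\in S,\quad\sum_jg_j(x)^2\le5\quad\Longrightarrow\quad|s(x)-p_n(x)|\le n^{-2}.\tag{3.3}$$
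Each function $w\mapsto\mathfrak m(A_z)$ is concave, hence differentiable almost everywhere. Every minimizer $x$ yields the supergradient $xx^{\mathsf T}/\phi(x)$, so $A_z$ is simple at points of differentiability. Choose $w$ with $\|w\|_\infty\le\eta^2$ such that all $A_z$ are simple. This determines $Y$.

Evaluating $A_z$ at a point of $V$ gives $\mathfrak m(A_z)\le2$. Hence $A_z(x_z)\le4$ and $\sum_j g_j(x_z)^2\le5$. By (3.3), (3.1) and (F1),
$$s(x_z)\le3/2,\qquad|s(x_z)-p_n(\bar x_z)|\le Cn^{-2}\qquad(z\in\Lambda).\tag{3.4}$$

Next let $x\in V$, and take $z\in\Lambda$ with $|x-z|\le\eta$. Then $A_z(x)\le2\eta^2$, so $A_z(x_z)\le4\eta^2$ and $1-\langle x_z,z\rangle^2\le5\eta^2$. Thus $x$ is within $5\eta$ of $\pm x_z$, and within $6\eta=1/(20d)$ of $\pm\bar x_z$. By Corollary 3.3(i), $Y$ is rich. Let $z_1,\dots,z_M$ be the tuple fixed for $Y$ in Step 2.

**Step 4: Choice of $h$.** Let $h_l=r^{-1/2}\sum_a\gamma_{la}f_a$, with independent standard Gaussians $\gamma_{la}$. At a fixed point $x$, the sum $\sum_lh_l(x)^2$ has mean $s(x)$ and variance $2s(x)^2/r$. The points $x_{z_i}$ do not depend on $h$. So by (3.4), some choice of $h$ satisfies
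$$\sum_{i=1}^M\Big(\sum_lh_l(x_{z_i})^2-s(x_{z_i})\Big)^2\le\frac{5M}{r}\le(\varepsilon/100)^2M .$$
Since $0\le s(x_z)\le2$, rounding increases each error by at most $n^{-3}$. Using (3.4) again, the record of $(g,h,w)$ satisfies
$$\Big(\sum_i\big(p_n(\bar x_{z_i})-v_{z_i}\big)^2\Big)^{1/2}\le\Big(\frac{\varepsilon}{100}+Cn^{-2}\Big)\sqrt M\le\frac{\varepsilon}{50}\sqrt M .$$
This is the event (3.2), a contradiction. ∎

Note that the theorem applies to every minimal basis spectral decomposition of [17]. For sextics, each such decomposition of $p_n$ has at least $n-O(n^{5/6})$ negative terms, whichever basis and Gram matrix are chosen.

## 4. Negative squares in DC-SOS decompositions

By Lemma 2.2, the DC-SOS index of a convex form is governed by the subspaces on which the form is SOS. In this section we determine how large these subspaces are.

### 4.1. Subspaces on which the random form is not SOS

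We apply the volume argument of [4] uniformly over all subspaces.

**Theorem 4.1.** For $k=\lceil C_3n^{1/d}\rceil$, with probability tending to 1, the form $p_n$ is not SOS on any $k$-dimensional subspace. In particular, $\kappa(p_n)>n-k$.

*Proof.* Let $P=\dim H_{k,2d}\ge ck^{2d}$ and
$$\mathcal K=\{s\in\mathcal{SOS}_{k,2d}:\|s\|_\infty\le3\}.$$
Let $\gamma$ be standard Gaussian in $\mathbb R^k$. For $f\in H_{k,d}$, the top term of the Hermite expansion gives $\mathbb Ef(\gamma)^2\ge\|f\|^2$. So each $s=\sum f_a^2\in\mathcal K$ has $\sum\|f_a\|^2\le\mathbb Es(\gamma)\le Ck^d$.

Let $q'$ be standard Gaussian in $H_{k,2d}$, viewed as a $k^d\times k^d$ matrix. Its bilinear form has variance at most 1 at each pair of unit vectors, so a net argument gives $\mathbb E\|q'\|_{\rm op}\le Ck^{d/2}$. Since $\langle q',s\rangle=\sum_a\langle f_a,q'f_a\rangle$, we get
$$\mathbb E\sup_{s\in\mathcal K}\langle q',s\rangle\le Ck^{3d/2}.$$
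Urysohn's inequality now yields $\operatorname{vol}(\mathcal K)^{1/P}\le Ck^{3d/2}/P\le Ck^{-d/2}$. The density of $\varepsilon q'$ is at most $\varepsilon^{-P}$. For large $C_3$, it follows that
$$\mathbb P\big(2|z|^{2d}+\varepsilon q'\in\mathcal K\big)\le\big(C\varepsilon^{-1}k^{-d/2}\big)^P\le e^{-P}.\tag{4.1}$$

Take a $1/(4dk^d)$-net $\mathcal U$, in operator norm, of the isometries $\mathbb R^k\to\mathbb R^n$, with $\log|\mathcal U|\le Cnk\log k$. Suppose that $\mathcal G$ holds and that $p_n\circ U$ is SOS for some isometry $U$. Let $U'\in\mathcal U$ be nearest to $U$.

By Banach's theorem, each of the $k^{2d}$ entries of the tensor $p_n\circ U'-p_n\circ U$ is at most $k^{-d}$ in absolute value. This tensor therefore has norm at most 1. By (F3),
$$p_n\circ U'+|z|^{2d}=2|z|^{2d}+\varepsilon\,q\circ U'\in\mathcal K .$$
For fixed $U'$, the form $q\circ U'$ is standard Gaussian in $H_{k,2d}$. By (4.1), the failure probability is at most $e^{-n}+|\mathcal U|e^{-P}$. This tends to 0, because $P\ge cn^2$ and $k\log k=o(n)$. The last assertion follows from Lemma 2.2(ii). ∎

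### 4.2. A Dvoretzky-type theorem for sums of squares

Below, $\Gamma,\Gamma',\Gamma'',\Gamma_1,\Gamma_2,\dots$ are independent $n\times k$ matrices with independent $N(0,1/n)$ entries, and $k^d\le n$. The next proof uses partition norms of the kind introduced by Latała [13].

**Lemma 4.2.** Let $1\le a\le d$, and let $T$ be a $2a$-linear form on $\mathbb R^n$ with $|T(v_1,\dots,v_{2a})|\le\prod|v_i|$. Then the form $z\mapsto T(\Gamma_1z,\dots,\Gamma_{2a}z)$ has expected norm $\|\cdot\|_G$ at most $C\sqrt{k^d/n}$.

*Proof.* Let $T_t$ be $T$ with its first $t$ arguments composed with $\Gamma_1,\dots,\Gamma_t$. Group its arguments into the blocks
$$\{1,\dots,\min(t,a)\},\qquad\{a+1,\dots,t\},\qquad\{t+1\},\ \dots,\ \{2a\},$$
omitting empty ones. Let $N_t$ be the maximum of $T_t$ over products of unit tensors, one for each block. Then $N_0\le1$, and $N_{2a}$ is the operator norm of a matrix representing the form in question.

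Condition on $\Gamma_1,\dots,\Gamma_{t-1}$ and fix such a product for $T_t$. Write the factor of the block containing $t$ as $\sum_{l\le k}B_l\otimes e_l$. The value of $T_t$ is then $\sum_l\langle\xi_l,\Gamma_te_l\rangle$, where $\xi_l\in\mathbb R^n$ is the contraction of $T_{t-1}$ with $B_l$ and the other factors. Since $|\xi_l|\le N_{t-1}\|B_l\|$, this value is a centered Gaussian of variance at most $N_{t-1}^2/n$.

Restricting each factor to a $1/(4d)$-net reduces the maximum by a factor of at most 2. Each block has dimension at most $n$, and at most $k^d$ when $t=2a$. The standard bound for the maximum of finitely many Gaussians gives
$$\mathbb EN_t\le C\,\mathbb EN_{t-1}\quad(t<2a),\qquad\mathbb EN_{2a}\le C\sqrt{k^d/n}\;\mathbb EN_{2a-1}.$$
The lemma follows by iteration. ∎

**Theorem 4.3.** Every well-conditioned $p\in H_{n,2d}$ lies in the interior of the SOS cone on some subspace of dimension $\lfloor cn^{1/d}\rfloor$.

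*Proof.* Let $T$ be the symmetric multilinear form of $p$, and let $\gamma_0\sim N(0,I/n)$. For $0\le j\le2d$, put
$$T^{(j)}(v_1,\dots,v_j)=\mathbb E\,T(v_1,\dots,v_j,\gamma_0,\dots,\gamma_0).$$
These forms vanish for odd $j$, and have norm at most $C$ by Banach's theorem. Also, $T^{(0)}=\mathbb Ep(\gamma_0)\ge1/2$.

For an $n\times k$ matrix $X$, define the real form $W_j(X)\in H_{k,j}$ by
$$W_j(X)(z)=\mathbb E\,T^{(j)}\big((X+i\Gamma')z,\dots,(X+i\Gamma')z\big).$$
The law of $\Gamma''+i\Gamma'$ is invariant under multiplication by complex numbers of modulus one. Hence $\mathbb EF(X+\Gamma''+i\Gamma')=F(X)$ for every polynomial $F$. Since $\Gamma''z$ has the law of $|z|\gamma_0$, we obtain
$$p(Xz)=\sum_{j\text{ even}}\binom{2d}{j}|z|^{2d-j}\,W_j(X)(z),\qquad\mathbb E\,W_j(X+\Gamma)(z)=T^{(j)}(Xz,\dots,Xz).\tag{4.2}$$

By the second identity, the derivatives of $W_j$ of order less than $j$ have mean zero at $\Gamma$. The derivative of order $j$ in the directions $\Gamma_1,\dots,\Gamma_j$ is the form $z\mapsto j!\,T^{(j)}(\Gamma_1z,\dots,\Gamma_jz)$.

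The Maurey–Pisier inequality [18, Theorem 2.2] states that a polynomial map $F$ into a normed space satisfies
$$\mathbb E\|F(\Gamma)-\mathbb EF(\Gamma)\|\le\frac\pi2\,\mathbb E\|DF(\Gamma)[\Gamma_1]\| .$$
We apply it $j$ times, conditioning on the directions already introduced, and then use Lemma 4.2. This gives $\mathbb E\|W_j(\Gamma)\|_G\le C\sqrt{k^d/n}$ for even $j\ge2$. By (4.2) and (F3),
$$\mathbb E\,\big\|p\circ\Gamma-T^{(0)}|z|^{2d}\big\|_G\le C\sqrt{k^d/n}<\tfrac12$$
for $k\le cn^{1/d}$. As $\Gamma$ is almost surely injective, (F3) shows that the range of some $\Gamma$ is the required subspace. ∎

Note that Theorem 4.1 shows the order $n^{1/d}$ to be optimal, even among convex forms. Combining the two theorems with Lemma 2.2 gives the following.

**Corollary 4.4.** The maximum of $\kappa$ over well-conditioned convex forms in $H_{n,2d}$ is $n-\Theta(n^{1/d})$. Moreover, $\kappa(p_n)=n-\Theta(n^{1/d})$ with probability tending to 1.

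Without the conditioning hypothesis, a power of $n$ can still be saved.

**Corollary 4.5.** Every convex $p\in H_{n,2d}$ has $\kappa(p)\le n-\lfloor cn^{1/d^2}\rfloor$.

*Proof.* A convex form is nonnegative, and is invariant under translations along its zero set, which is a subspace. The bound is nondecreasing in $n$ for $c\le1$. Passing to the quotient, we may therefore assume that $p$ is positive definite.

Let $\gamma$ be standard Gaussian. Choose coordinates in which $\mathbb Ep(A\gamma)$ attains its minimum over $\det A=1$ at $A=I$. Then the matrix $\mathbb E[\nabla p(\gamma)\gamma^{\mathsf T}]=\mathbb E\nabla^2p(\gamma)$ is scalar. By Euler's identity, it equals $\frac{2d}{n}\mathbb Ep(\gamma)\,I$.

For $u\in S$ and $y\perp u$, the polynomial $t\mapsto\partial_u^2p(y+tu)$ is nonnegative and has leading coefficient $2d(2d-1)p(u)$. By the equivalence of norms on univariate polynomials of degree at most $2d-2$, its Gaussian mean is at least $c\,p(u)$. Averaging over $y$ gives $p(u)\le C\,\mathbb Ep(\gamma)/n$.

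By the equivalence of Gaussian moments of a norm, the norm $N=p^{1/(2d)}$ thus satisfies
$$k_*:=\big(\mathbb EN(\gamma)/\max_SN\big)^2\ge cn^{1/d}.$$
Milman's form of Dvoretzky's theorem [15, Chapter 4] provides a subspace of dimension $\lfloor ck_*\rfloor$ on which $N$ is within a factor $2^{1/(2d)}$ of a multiple of the Euclidean norm. A positive multiple of $p$ is well-conditioned there. Theorem 4.3 and Lemma 2.2(i) complete the proof. ∎

### 4.3. Comparison of the two indices

Table 1 collects the bounds. For even $d$, both indices are at most 1 in every row.

**Table 1.** Worst-case indices for fixed odd $d\ge3$ and large $n$.

| Class of forms | Maximum of $\nu$ | Maximum of $\kappa$ |
|---|---|---|
| All | $n$ | $n$ |
| Nonnegative | between $n-Cn^{1/2+1/d}$ and $n-2$ | between $n-Cn^{1/d}$ and $n$ |
| Convex | between $n-Cn^{1/2+1/d}$ and $n-cn^{1/d^2}$ | between $n-Cn^{1/d}$ and $n-cn^{1/d^2}$ |
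| Convex and well-conditioned | between $n-Cn^{1/2+1/d}$ and $n-cn^{1/d}$ | $n-\Theta(n^{1/d})$ |

## 5. Conclusions and Perspectives

We have determined, to leading order, how many squares must be subtracted in a minimal degree decomposition of a nonnegative or convex form. At most one is needed when the degree is divisible by four. In the remaining even degrees from six on, $(1-o(1))n$ are needed in the worst case, so the trivial choice $\lambda|x|^{2d}$ of the subtracted component is asymptotically optimal. For DC-SOS decompositions of well-conditioned convex forms, we have also found the order of the second term.

Three questions are left open by our proofs.

1. *The second term for $\nu$.* We do not know whether nonlinear zero sets $V(g)$ can save more than the order $n^{1/d}$ that subspaces save for $p_n$.
2. *Conditioning.* It remains to decide whether the exponent $1/d^2$ in Corollary 4.5 can be raised to $1/d$.
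3. *Explicit forms.* Proposition 3.1 reaches about $n/8$, while the forms reaching $n-o(n)$ are random. The smallest $n$ for which a nonnegative sextic needs two negative squares lies between 4 and 11, by Propositions 2.3 and 3.1.
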